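\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sP}{\mathsf P}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{The Optimal Accuracy of Differentially Private John Ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many of the constraints of a symmetric polytope in $\R^d$ a differentially private algorithm must give up in order to find a $(1+\gamma)$-approximate John ellipsoid. Mahpud, Sheffet and Omer showed that $\widetilde O\big(d^{3/2}R^2/(\tau\gamma^{3/2}\sqrt\rho)\big)$ suffice under $\rho$-zCDP, for inputs of norm at most $R$ that obey a goodness condition with parameter $\tau$. We show that under $(\eps,\delta)$-DP the answer is
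\[
\widetilde\Theta\big(d^{3/2}/(\eps\sqrt\gamma)\big)
\]
for all $\gamma$ between $1/d$ and a small constant. Goodness is not needed, and the conditioning of the input enters only through logarithms.

We first give a polynomial-time zCDP algorithm. It attains the optimal rate $\gamma^{-1/2}$ for the volume, and the rate $\gamma^{-1}$ for John's rounding factor $\sqrt{(1+\gamma)d}$. We then give an inefficient $(\eps,\delta)$-DP algorithm that attains $\gamma^{-1/2}$ for both. Its Gaussian noise has a data-dependent covariance, which stays stable even when there are far fewer points than the dimension of the noise. A score attack gives the matching lower bound.
\end{abstract}

\section{Introduction}

Among the ellipsoids inside a convex body there is a unique one of largest volume, the John ellipsoid. If the body is symmetric about the origin, dilating this ellipsoid by $\sqrt d$ covers the body \cite{john}. The volume property makes it the solution of the D-optimal design problem, and the covering property makes it a standard preconditioner in optimization and sampling \cite{todd}.

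Our input is $P=(x_1,\dots,x_n)$ with $x_i\in\R^d$, and each $x_i$ belongs to one individual. For $S\subseteq[n]$ let $K_S=\{v:|x_i^\top v|\le1\ \forall i\in S\}$. Let $K=K_{[n]}$, and let $E^*$ be the John ellipsoid of $K$. One constraint can change $E^*$ arbitrarily, so a private algorithm must be allowed to ignore a few constraints. We use the three guarantees of Mahpud, Sheffet and Omer \cite{mso}, and give each its own parameter.

\begin{definition}\label{def:approx}
A centered ellipsoid $E$ is a \emph{$(\kappa,\gamma,\xi)$-approximation} for $P$ if it satisfies
\begin{itemize}
\item \emph{trimmed containment:} $E\subseteq K_S$ for some $S$ with $|S|\ge(1-\kappa)n$;
\item \emph{volume:} $\vol(E)\ge e^{-d\gamma}\vol(E^*)$;
\item \emph{rounding:} $K\subseteq\sqrt{(1+\xi)d}\,E$.
\end{itemize}
\end{definition}

The main theorem of \cite{mso} gives a $\rho$-zCDP algorithm that finds a $(\kappa,\gamma,\gamma)$-approximation when
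\begin{equation}\label{eq:old}
\kappa n\ge\widetilde O\left(\frac{R^2}{\tau}\cdot\frac{d^{3/2}}{\gamma^{3/2}\sqrt\rho}\right).
\end{equation}
It assumes that $\|x_i\|\le R$ and that $P$ is \emph{$(\kappa,\tau)$-good}: for each unit vector $u$, fewer than $\kappa n/2$ points have $\langle x_i,u\rangle^2<2\tau/d$. The factor $R^2/\tau$ is at least $1$ and can be arbitrarily large. Weakening the goodness assumption is posed there as an open problem.

\paragraph{Our contribution.}
We determine the correct dependence on $d$ and $\gamma$. Say that $P$ has \emph{range $(r,R)$} if $\|x_i\|\le R$ for all $i$ and $K$ lies in the ball of radius $1/r$. Every spanning input has a range, and a good input has range $(\sqrt{2\tau/d},R)$. Our algorithms are given $r$ and $R$. They are private on all inputs, and the range is used only for utility. Below, $\widetilde O$ hides powers of $\log(ndR/(r\gamma\beta\delta))$, where $\beta$ is the failure probability.

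\medskip
\emph{The first step} is an efficient algorithm that improves \eqref{eq:old} in the same privacy model.

\begin{theorem}\label{thm:i1}
Let $\gamma\le\xi\le\min\{\sqrt\gamma,\gamma\sqrt d\}$. A polynomial-time $\rho$-zCDP algorithm finds a $(\kappa,\gamma,\xi)$-approximation for every input of range $(r,R)$, provided that $\kappa n\ge\widetilde O\big(d^{3/2}/(\xi\sqrt\rho)\big)$.
\end{theorem}

With $\xi=\gamma$ this removes the goodness assumption, the factor $R^2/\tau$, and a factor $\gamma^{-1/2}$ from \eqref{eq:old}. With $\xi=\sqrt\gamma$ it saves another $\gamma^{-1/2}$, but the rounding error grows to $\sqrt\gamma$, the spectral norm of the added noise.

\medskip
\emph{The second step}, our main result, removes this loss. A point $v\in K$ can threaten the rounding guarantee only if $|x_i^\top v|$ is close to $1$ for almost all the constraints that carry weight. The data barely vary in such a direction, so little noise should be needed there. We construct Gaussian noise that is small in all of these directions at once, and we never release its covariance.

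\begin{theorem}\label{thm:i2}
An $(\eps,\delta)$-DP algorithm finds a $(\kappa,\gamma,\gamma)$-approximation for every input of range $(r,R)$, provided that
\[
\kappa n\ge\widetilde O\left(\frac{d^{3/2}}{\eps\sqrt\gamma}+\frac d{\eps\gamma}\right).
\]
\end{theorem}

This algorithm is not computationally efficient. The first term dominates for $\gamma\ge1/d$, and it cannot be improved.

\begin{theorem}[Informal]\label{thm:i3}
For $\gamma$ between $1/d$ and a small constant, the trimmed containment and volume guarantees alone require $\kappa n=\Omega\big(d^{3/2}/(\eps\sqrt\gamma)\big)$ under $(\eps,\delta)$-DP, and $\kappa n=\Omega\big(d^{3/2}/\sqrt{\gamma\rho}\big)$ under $\rho$-zCDP.
\end{theorem}

For example, $\gamma=1/d$ asks for the volume up to a constant factor. There \eqref{eq:old} scales as $d^3R^2/\tau$, while the correct order is $d^2$.

\paragraph{Extensions.}
By polarity, all three theorems also hold for the centered minimum-volume enclosing ellipsoid; see Section~\ref{sec:ext}.

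\paragraph{Related Work.}
The closest work is \cite{mso}, which privatizes the fixed-point iteration of Cohen et al.\ \cite{ccly}. An earlier private algorithm \cite{gu} protects only small perturbations of one constraint. General-purpose tools have a worse dependence on $d$. The semidefinite feasibility solver of Chu and Zhang \cite{cz} violates $\widetilde O(d^3/\eps)$ constraints for $d\times d$ matrices, and the exponential mechanism violates $\widetilde O(d^2/\eps)$. Both depend only logarithmically on the accuracy. The black-box evaluator of \cite{aas} removes a number of records that scales as $d^5$ for outputs of dimension $d^2$.

Our first algorithm combines recursive preconditioning \cite{klsu} with Frank--Wolfe steps as used in optimal design (see \cite{todd}). Stepping towards a noisy average of the uncovered points follows the private enclosing-ball algorithm of \cite{ms}. Noise with an unreleased data-dependent covariance comes from covariance-aware mean estimation \cite{bgsuz,bhs,dhk}. Those methods need at least as many points as the dimension of the noise, which here is of order $d^2$. Our construction borrows stabilization by an entropy term from \cite{kmv}. It bounds quadratic forms by the PAC-Bayesian method \cite{oli,zhi}, applied at several scales as in \cite{ab}. Charging each point only for the steps that involve it is individual privacy accounting \cite{fz}. The lower bound is a score attack \cite{cwz}, and parallels the fingerprinting bounds for Gaussian covariance estimation \cite{kms,nar,ph}.

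\section{Preliminaries}

\paragraph{Ellipsoids and lifted points.}
For $Q\succ0$ let $E(Q)=\{v:v^\top Qv\le1\}$. It satisfies constraint $i$ exactly when $x_i^\top Q^{-1}x_i\le1$. Write $E^*=E((M^*)^{-1})$. Then $x_i^\top M^*x_i\le1$ for all $i$, and $M^*\preceq r^{-2}I$.

Let $\mathcal S$ be the space of symmetric $d\times d$ matrices with the Frobenius inner product, and let $D=d(d+1)/2$ be its dimension. The spectral norm is $\|\cdot\|$. For $y\in\R^d$ and a unit vector $u$, put
\[
z(y)=d\,yy^\top-I,\qquad p_u(y)=|u^\top z(y)u|=\big|d\langle y,u\rangle^2-1\big|.
\]
If $\|y\|\le1$, then $z(y)\succeq-I$, $\tr z(y)\le0$, $\|z(y)\|_F\le d$ and $p_u(y)\le d$.

\paragraph{Gaussian matrices.}
Let $\Id$ be the identity operator on $\mathcal S$. A centered Gaussian $N\in\mathcal S$ has \emph{scale at most $s$} if its covariance is $\preceq s^2\Id$. For such $N$, a fixed $X\in\mathcal S$ and $\lambda\ge1$, each of the following standard bounds fails with probability at most $2e^{-\lambda}$:
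\begin{equation}\label{eq:gauss}
\|N\|=O\big(s(\sqrt d+\sqrt\lambda)\big),\quad
\|N\|_F=O\big(s(d+\sqrt\lambda)\big),\quad
|\langle X,N\rangle|=O\big(s\sqrt\lambda\,\|X\|_F\big).
\end{equation}

\paragraph{Barycenters of positive definite operators.}
For positive definite operators $A,B$ on $\mathcal S$, let $\|Z\|_A^2=\langle Z,AZ\rangle$ and $\dist(A,B)=\|\log(B^{-1/2}AB^{-1/2})\|_F$. This metric has nonpositive curvature and is invariant under congruence and inversion \cite[Chapter 6]{bha}.

\begin{fact}[\cite{kar}; {\cite[Section 4]{stu}}]\label{fact:bary}
Let $A$ be a random positive definite operator with compact support. The function $B'\mapsto\E\dist(A,B')^2$ has a unique minimizer $B$, the barycenter. It satisfies $\E\log(B^{-1/2}AB^{-1/2})=0$, and for every $B'$,
\[
\E\dist(A,B')^2\ge\E\dist(A,B)^2+\dist(B,B')^2 .
\]
\end{fact}

We need three consequences:
\begin{equation}\label{eq:bary}
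B\preceq\E A,\qquad B^{-1}\preceq\E A^{-1},\qquad\log\|Z\|_B^2\le\E\log\|Z\|_A^2\quad(Z\ne0).
\end{equation}
To get them, reduce to $B=\Id$ by a congruence. Then average the inequalities $A^{\pm1}\succeq\Id\pm\log A$ and, for unit $Z$, $\log\langle Z,AZ\rangle\ge\langle Z,(\log A)Z\rangle$.

\paragraph{Differential privacy (DP).}
Neighboring inputs differ in one point. An algorithm is $(\eps,\delta)$-DP if its output laws $\mu,\mu'$ on neighbors satisfy $\mu(U)\le e^\eps\mu'(U)+\delta$ for all events $U$. It suffices that the \emph{privacy loss} $\log(d\mu/d\mu')$ be at most $\eps$ with $\mu$-probability $1-\delta$. The algorithm is $\rho$-zCDP if the R\'enyi divergences satisfy $D_\alpha(\mu\|\mu')\le\alpha\rho$ for all $\alpha>1$. Isotropic Gaussian noise of variance $\sigma^2$ on a query of $\ell_2$-sensitivity $\Delta$ costs $\rho=\Delta^2/(2\sigma^2)$. These costs add under adaptive composition, and a sequence of such releases of total cost $\rho$ has privacy loss at most $\rho+2\sqrt{\rho\lambda}$ with probability $1-e^{-\lambda}$ \cite{bs}.

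\begin{fact}\label{fact:loss}
Suppose that $\dist(\Sigma,\Sigma')$ and $\|\Sigma^{-1/2}(a-a')\|_2$ are at most $\Delta\le1$, and let $\lambda\ge1$. The privacy loss of $\mathcal N(a,\Sigma)$ against $\mathcal N(a',\Sigma')$ is $O(\Delta\lambda)$ with probability $1-2e^{-\lambda}$.
\end{fact}
\begin{proof}
In suitable coordinates the loss is $\frac12\sum_j\big(e^{\theta_j}(g_j+b_j)^2-g_j^2-\theta_j\big)$, with $g$ standard Gaussian and $\|\theta\|_2,\|b\|_2\le\Delta$. Its mean is $O(\Delta^2)$. Apply Bernstein's inequality to the deviation $\frac12\sum_j(e^{\theta_j}-1)(g_j^2-1)+\sum_je^{\theta_j}b_jg_j$.
\end{proof}

\paragraph{Conventions.}
The absolute constants $C_0,C_1,C_2,C_3$ are chosen large, in this order. Each upper bound has a logarithmic parameter $L$, and its proof involves $e^{O(L)}$ events. \emph{With high probability} means with failure probability $e^{-C'L}$, where $C'$ is large enough for a union bound over all of them.

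\section{A Polynomial-Time Algorithm Without the Goodness Assumption}\label{sec:eff}

In this section we prove the following precise form of Theorem~\ref{thm:i1}.

\begin{theorem}\label{thm:eff}
Let $\kappa,\gamma,\beta\in(0,1)$, $\rho>0$, $\gamma\le\xi\le\min\{\sqrt\gamma,\gamma\sqrt d\}$ and $L=\log\frac{10dR}{r\gamma\beta}$. Algorithm~\ref{alg:one} with $k=C_1L^{3/2}d^{3/2}/(\xi\sqrt\rho)$ is $\rho$-zCDP. It runs $O(L^2d/\gamma)$ rounds, each with $O(nd^2+d^3)$ operations. If $P$ has range $(r,R)$ and
\[
\kappa n\ge\frac{CL^{5/2}d^{3/2}}{\xi\sqrt\rho}
\]
for an absolute constant $C$, it returns a $(\kappa,\gamma,\xi)$-approximation with probability at least $1-\beta$.
\end{theorem}

\paragraph{The algorithm.}
We first divide $\gamma$ and $\xi$ by $10^4$, which preserves the inequalities between them. So we may assume $\xi\le10^{-4}$ and aim for a $(\kappa,500\gamma,500\xi)$-approximation. Set
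\[
J=\Big\lceil20\log\frac{R^2}{r^2\gamma}\Big\rceil,\qquad
\eta=\frac\gamma{2000d},\qquad
T=\Big\lceil\frac2\eta\log\frac{100}\gamma\Big\rceil,\qquad
s=\frac\xi{C_0\sqrt{dL}} .
\]
For a set $V$, let $\textsc{Count}(V)=\min\{n,\ |V|+\mathcal N(0,k^2/(C_0L))\}$.

The algorithm starts from a ball inside $K$ and runs $J$ epochs. An epoch replaces a constant fraction of the current matrix $Q$ by a weighted second moment of the data, and loses few constraints in doing so. In this section every index is \emph{available}. Section~\ref{sec:opt} restricts availability and changes line~\ref{line:release}.

\begin{algorithm}[ht]
\caption{Private John Ellipsoid by Repeated Refinement}\label{alg:one}
\begin{algorithmic}[1]
\State $Q\gets R^2I$
\For{each of $J$ epochs}
 \State $y_i\gets Q^{-1/2}x_i$ and $z_i\gets z(y_i)$ for all $i$; \ $W^0\gets\frac89I$
 \For{$t=0,\dots,T-1$}
  \State $V^t\gets\{\text{available }i:\ \|y_i\|\le1,\ \|(W^t)^{-1}y_i\|^2>1+\gamma\}$
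  \State $m^t\gets\textsc{Count}(V^t)$; \ \textbf{if} $m^t\le3k$ \textbf{then break}
  \State $W^{t+1}\gets(1-\eta)W^t+\eta\big(I+\frac1{6m^t}\sum_{i\in V^t}z_i+N^t\big)$, where $N^t\sim\mathcal N(0,\frac{s^2}\eta\Id)$
 \EndFor
 \State $\widehat W\gets W^t$\label{line:release}
 \State $Q\gets(1+20\gamma)\,Q^{1/2}\widehat WQ^{1/2}$
\EndFor
\State \Return $E(Q)$
\Statex Return $\perp$ if an inner loop never breaks, or if some $W^t$ or $\widehat W$ is not positive definite.
\end{algorithmic}
\end{algorithm}

\paragraph{Analysis.}
Fix an epoch. Add a dummy point $x_0=0$, so that $z_0=-I$. Unrolling the update gives
\[
W^t=I+\sum_{i=0}^nw_i^tz_i+\overline N^t,\qquad
w_i^{t+1}=(1-\eta)w_i^t+\frac{\eta\,\mathbf 1\{i\in V^t\}}{6m^t},\qquad
\overline N^{t+1}=(1-\eta)\overline N^t+\eta N^t .
\]
Initially $w_0^0=1/9$, and the other weights and $\overline N^0$ are zero.

Let $X^*=Q^{1/2}M^*Q^{1/2}$. Let $\mathcal X$ be a list of $e^{O(L)}$ positive semidefinite matrices that includes $I$ and $X^*$ and is fixed at the start of the epoch. Call $N\in\mathcal S$ \emph{small} if
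\[
\|N\|\le\xi\qquad\text{and}\qquad|\langle X,N\rangle|\le\gamma\tr(X)/100\quad\text{for all }X\in\mathcal X .
\]
By \eqref{eq:gauss} and $\xi\le\gamma\sqrt d$, a Gaussian of scale at most $s$ is small with high probability.

\begin{lemma}[One epoch]\label{lem:epoch}
Let availability be decided by any rule that does not depend on future noise. With high probability the inner loop breaks, and at that round $t$,
\[
|V^t|\le4k,\qquad\sum_{i=0}^nw_i^t\in[\tfrac19,\tfrac29],\qquad\overline N^t\text{ is small}.
\]
\end{lemma}
\begin{proof}
Draw $N^0,\dots,N^{T-1}$ in advance. Each $\overline N^t$ has scale at most $s$. Each $N^t$ has scale $s/\sqrt\eta\le45/(C_0\sqrt L)$, since $\xi\le\sqrt\gamma$. So with high probability all $\overline N^t$ are small, all $\|N^t\|_F\le d$, and all counts err by at most $k$. Assume this.

In a round that does not break, $a:=|V^t|/(6m^t)$ lies in $[\frac19,\frac29]$. So the total weight stays in this interval, and $W^t\succeq(\frac79-\xi)I\succeq\frac23I$. It remains to show that the loop breaks. Suppose it does not, and let $\Psi^t=\tr(W^t)^{-1}-d$. Since $\tr z_i\le0$ whenever $w_i^t>0$,
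\begin{equation}\label{eq:floor}
\Psi^t\ge d-\tr W^t\ge-d\gamma/100 .
\end{equation}

Write $W=W^t$ and $W^{t+1}=W+\eta(\Delta+N^t)$. Here $\Delta=(1-a)I+aG-W$ and $G=\frac d{|V^t|}\sum_{i\in V^t}y_iy_i^\top$. The definition of $V^t$ gives $\langle W^{-2},G\rangle\ge d(1+\gamma)$. Also $\tr W^{-2}\ge2\tr W^{-1}-d=d+2\Psi^t$. Hence
\[
\langle W^{-2},\Delta\rangle\ge(1-a)(d+2\Psi^t)+ad(1+\gamma)-(d+\Psi^t)=(1-2a)\Psi^t+ad\gamma .
\]
We use the identity
\begin{equation}\label{eq:res}
(W+F)^{-1}=W^{-1}-W^{-1}FW^{-1}+W^{-1}F(W+F)^{-1}FW^{-1}
\end{equation}
with $F=\eta(\Delta+N^t)$. The matrices $(1-a)I+aG$ and $W-\overline N^t$ are positive semidefinite with trace at most $d$, so $\|F\|_F\le4\eta d$. The last term of \eqref{eq:res} therefore has trace at most $(3/2)^3(4\eta d)^2=0.027\,\eta d\gamma$. With $a\in[\frac19,\frac29]$ and \eqref{eq:floor}, we obtain
\[
\Psi^{t+1}\le(1-\eta/2)\Psi^t-\eta d\gamma/20-\eta\langle(W^t)^{-2},N^t\rangle .
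\]

Consider $\sum_{t<T}\eta(1-\eta/2)^{T-1-t}\langle(W^t)^{-2},N^t\rangle$, keeping a term only if round $t$ is reached with $W^t\succeq\frac23I$. This is a martingale with conditionally Gaussian increments of total variance $O(ds^2)$. With high probability its absolute value is at most $\xi/100\le d\gamma/100$. Since $\Psi^0=d/8$, unrolling gives
\[
\Psi^T+\frac{d\gamma}{10}\le(1-\eta/2)^T\Big(\frac d8+\frac{d\gamma}{10}\Big)+\frac{d\gamma}{100}\le\frac{2d\gamma}{100}.
\]
This contradicts \eqref{eq:floor}.
\end{proof}

The next lemma states what the noise must satisfy. The sum in condition (a) is not needed in this section, but Section~\ref{sec:opt} depends on it.

\begin{lemma}[Contraction]\label{lem:contract}
Let $P$ have range $(r,R)$ and let $\gamma\le\zeta\le10^{-4}$. Suppose every epoch ends with $\widehat W=I+\sum_{i=0}^nw_iz_i+N$, where $w_i\ge0$, $\sum_iw_i\in[\frac19,\frac29]$, $N$ is small, and
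\begin{enumerate}
\item[(a)] $u^\top Nu\le\zeta+\frac12\sum_iw_i\,p_u(y_i)$ for all unit vectors $u$;
\item[(b)] at most $k'$ indices have both $\|y_i\|\le1$ and $y_i^\top\widehat W^{-1}y_i>1+20\gamma$.
\end{enumerate}
Then the output is a $(Jk'/n,\,500\gamma,\,500\zeta)$-approximation.
\end{lemma}
\begin{proof}
\emph{Trimmed containment.} Initially no constraint is violated. By (b), each epoch adds at most $k'$ violated constraints.

\emph{Rounding.} Fix a nonzero $v\in K$. Let $\varphi$ and $\varphi'$ be the values of $v^\top Qv/d$ before and after an epoch, and let $u=Q^{1/2}v/\|Q^{1/2}v\|$. Then $\varphi'=(1+20\gamma)\varphi\,u^\top\widehat Wu$, and
\[
u^\top z_iu=\langle x_i,v\rangle^2/\varphi-1\le1/\varphi-1 .
\]
Put $\theta=\sum_iw_i$. The function $f\mapsto f+|f|/2$ is increasing, so (a) gives
\[
\varphi\,u^\top\widehat Wu\le(1+\zeta)\varphi+\theta\big(1-\varphi+\tfrac12|1-\varphi|\big)\le1+\zeta+\big(\tfrac{17}{18}+\zeta\big)(\varphi-1)_+ .
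\]
Thus $(\varphi'-1)_+\le\frac{19}{20}(\varphi-1)_++22\zeta$. Initially $\varphi\le R^2/r^2$, so after $J$ epochs $\varphi\le1+441\zeta$.

\emph{Volume.} Now let $\varphi=\tr(M^*Q)/d=\tr(X^*)/d$, which is also initially at most $R^2/r^2$. We have $\langle X^*,z_i\rangle=d\,x_i^\top M^*x_i-d\varphi\le d(1-\varphi)$. Since $N$ is small,
\[
\langle X^*,\widehat W\rangle/d\le(1+\gamma)\varphi+\theta(1-\varphi).
\]
The same recursion follows with $\gamma$ in place of $\zeta$, so at the end $\varphi\le1+441\gamma$. By the AM--GM inequality, $\vol(E(Q))/\vol(E^*)=\det(M^*Q)^{-1/2}\ge\varphi^{-d/2}\ge e^{-500d\gamma}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
There are $JT=O(L^2/\eta)$ rounds. Given the earlier releases, whether $i\in V^t$ depends only on $x_i$. So a count has sensitivity $1$ and costs $O(L/k^2)$. The sum in the update has sensitivity at most $2d/(18k)$ and costs $O(\eta d^2/(ks)^2)$. As $\xi^2\le\gamma$, the total cost is $O(L^3d^3/(k\xi)^2)\le\rho$.

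By Lemma~\ref{lem:epoch}, condition (a) holds with $\zeta=\xi$. If $\|y_i\|\le1$ and $i\notin V^t$, then $y_i^\top(W^t)^{-1}y_i\le\sqrt{1+\gamma}$. So (b) holds with $k'=4k$. Since $4Jk\le\kappa n$, Lemma~\ref{lem:contract} completes the proof.
\end{proof}

\section{An Algorithm with Optimal Sample Complexity}\label{sec:opt}

We now obtain rounding error $\gamma$ from the number of points with which Section~\ref{sec:eff} obtains $\sqrt\gamma$.

\begin{theorem}\label{thm:opt}
Let $\kappa,\gamma,\beta,\eps,\delta\in(0,1)$ and $L=\log\frac{10ndR}{r\gamma\beta\delta}$. Algorithm~\ref{alg:two} is $(\eps,\delta)$-DP. If $P$ has range $(r,R)$ and
\[
\kappa n\ge\frac{CL^{14}}\eps\left(\frac{d^{3/2}}{\sqrt\gamma}+\frac d\gamma\right)
\]
for an absolute constant $C$, it returns a $(\kappa,\gamma,\gamma)$-approximation with probability at least $1-\beta$.
\end{theorem}

The main tool is the following lemma, proved in Appendix~\ref{app:noise}. It assigns to every set of points a noise covariance $B^{-1}$. The covariance is stable, it is large enough to hide most of the points, and the noise has the shape required by condition (a).

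\begin{lemma}[Stable shaped noise]\label{lem:noise}
Let $\gamma\in(0,1)$, $m>0$ and $\Lambda=\log(12d^2/\gamma)$. To every finite multiset $Y$ in the unit ball one can assign an operator $B=B_m(Y)\succeq\Id$ on $\mathcal S$ with the following properties.
\begin{enumerate}
\item Adding or removing a point moves $B$ by $O\big(\Lambda^4d^{3/2}/(m\sqrt\gamma)\big)$ in the metric $\dist$.
\item If $|Y|\le m$, then $\|z(y)\|_B\le5d$ for all but at most $m/8$ points $y\in Y$.
\item If $|Y|\le m$, $\lambda\ge1$ and $N\sim\mathcal N(0,B^{-1})$, then with probability at least $1-3e^{-\lambda}$, every unit vector $u$ satisfies
\[
u^\top Nu\le O(\Lambda^5+\lambda)\sqrt{d/\gamma}\,\Big(\gamma+\frac1m\sum_{y\in Y}p_u(y)\Big).
\]
\end{enumerate}
\end{lemma}

\paragraph{The algorithm.}
We cannot apply the lemma once to the final weights, because deleting the points that it fails to hide would spoil the solution. Instead, a point must be \emph{approved} each time its weight doubles. The weight it already has pays, through condition (a), for the noise that hides its next increase. A point that is not approved keeps its weight and waits.

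Take $\xi=\min\{\sqrt\gamma,\gamma\sqrt d\}$, rescale $\gamma$ and $\xi$ as before, and set
\[
\sigma=C_2L^5d/\eps,\qquad k=C_3L^{11}d^{3/2}/(\xi\eps).
\]
Within an epoch, $(1-\eta)^{-t}w_i^t$ is nondecreasing in $t$. If $i\ge1$ and $w_i^t>0$, the \emph{level} of $i$ is $\lfloor\log_2((1-\eta)^{-t}w_i^t)\rfloor$. The argument of the logarithm lies in $[\eta/(6n),(1-\eta)^{-T}]$, so there are $O(L)$ levels. Index $i$ is \emph{available} if its weight is zero or it has been approved at its current level. There is a queue $(j,l)$ for each level $j$ and each $l=0,\dots,\lceil\log_2n\rceil$. Queues and approvals are cleared between epochs.

\begin{algorithm}[ht]
\caption{Private John Ellipsoid with Shaped Noise}\label{alg:two}
\begin{algorithmic}[1]
\Statex Run Algorithm~\ref{alg:one} with two changes.
\Statex \textbf{At the start of every round:}
\State Put each index that has just reached a new level $j$ into queue $(j,0)$.
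\For{each level $j$, and $l=0,\dots,\lceil\log_2n\rceil$ in increasing order}
 \State $\widehat m\gets\textsc{Count}(\text{queue }(j,l))$
 \If{$\widehat m>3k$}
  \State Empty the queue into a new \emph{batch} $b$ of level $j_b=j$. Let $B_b=B_{2\widehat m}(\{y_i:i\in b\})$.
  \State Draw $\lceil C_1L\rceil$ independent \emph{test matrices} $G\sim\mathcal N(0,B_b)$.
  \State Approve $i\in b$ at level $j$ if $|\langle G,z_i\rangle|\le C_1d\sqrt L$ for all of them.
  \State Move the other indices of $b$ to queue $(j,l+1)$, if it exists.
 \EndIf
\EndFor
\Statex \textbf{In place of line~\ref{line:release} of Algorithm~\ref{alg:one}:}
\State Draw $N_0\sim\mathcal N(0,\Id)$, and $N_b\sim\mathcal N(0,B_b^{-1})$ for each batch $b$ of this epoch.
\State $N\gets\sigma\big(\frac\eta kN_0+\sum_b\alpha_bN_b\big)$, where $\alpha_b=(1-\eta)^t2^{j_b}$
\State $\widehat W\gets I+\sum_{i=0}^nw_i^tz_i+N$
\end{algorithmic}
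\end{algorithm}

\paragraph{Privacy.}
For $i\ge1$, split the final weight of an epoch as $w_i=w_i'+w_i''$, where $w_i''$ is the contribution of the last update that used $i$. Then $w_i''\le\eta/(18k)$. If $w_i'>0$, then $i$ entered that update at a level at which it had been approved, in some batch $b(i)$. Therefore $w_i'<2\alpha_{b(i)}$. The matrix $\widehat W$ is the sum of the public matrix $(1-w_0)I$ and the matrices
\[
Z_0=\sum_{i\ge1}w_i''z_i+\frac{\sigma\eta}kN_0,\qquad Z_b=\sum_{i:\,b(i)=b}w_i'z_i+\sigma\alpha_bN_b .
\]
We bound the privacy loss of the transcript that consists of all counts (before truncation), all $W^t$, all test matrices, and all $Z_0$ and $Z_b$. Given a prefix of this transcript, the weight, queue and approvals of index $i$ are functions of $x_i$ alone. Fix neighbors $P,P'$ that differ at $i^*$, and draw the transcript from $P$.

The counts, the updates and the matrices $Z_0$ are isotropic Gaussian mechanisms. There are now $O(L^2)$ counts per round, and $Z_0$ has sensitivity at most $\eta d/k$. The total cost is $O(L^5d^3/(k\xi)^2+Ld^2/\sigma^2)$. By the choice of $k$ and $\sigma$, these releases have total loss at most $\eps/2$ with high probability.

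Call a batch \emph{affected} if it contains $i^*$ under $P$ or under $P'$. For every other batch, the test matrices and $Z_b$ have the same conditional law under both inputs. An index enters each queue at most once per epoch. So every transcript has $O(L^3)$ affected batches.

For an affected batch, Lemma~\ref{lem:noise}(1) shows that the two operators are at distance
\[
O\big(L^4d^{3/2}/(k\sqrt\gamma)\big)=O\big(\eps/(C_3L^7)\big).
\]
Let $B_b$ be the operator under $P$. A matrix $z$ with $\|z\|_{B_b}>2C_1d\sqrt L$ passes each test with probability less than $1/2$. So with high probability, in every batch, each of the two versions of $z_{i^*}$ either fails a test or has norm at most $2C_1d\sqrt L$. In that case the two conditional means of $Z_b$ differ by at most
\[
\frac{2\cdot2\alpha_b\cdot2C_1d\sqrt L}{\sigma\alpha_b}=O\big(\eps/(C_2L^{4.5})\big)
\]
in the norm of Fact~\ref{fact:loss}. Apply that fact with $\lambda=O(L)$ to $Z_b$ and to the $O(L)$ test matrices. With high probability each affected batch has loss $O(\eps/(C_2L^{3.5}))$, so together they have loss at most $\eps/2$. The total loss is thus at most $\eps$ with probability $1-\delta$. No assumption on $P$ was used.

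\paragraph{Utility analysis.}
We check the hypotheses of Lemma~\ref{lem:contract} with $\zeta=\gamma$ and $k'=O(L^2k)$. This proves Theorem~\ref{thm:opt}, because $Jk'=O(L^3k)\le\kappa n$. Fix an epoch, include every $y_iy_i^\top$ in $\mathcal X$, and apply Lemma~\ref{lem:epoch}. All claims below hold with high probability.

\emph{Few points wait.} Counts err by at most $k$. So each batch has $2k\le|b|\le2\widehat m$ and $2\widehat m/8\le|b|/2$. Every $i\in b$ with $\|z_i\|_{B_b}\le5d$ is approved, so by Lemma~\ref{lem:noise}(2) at least half of each batch is approved. Hence at most $n/2^l$ indices ever enter queue $(j,l)$, and none is rejected from the last queue. After processing, each queue holds at most $4k$ indices. So $O(L^2k)$ indices are unavailable in the final round.

\emph{The noise is small.} Index $i$ belongs to $O(L)$ batches of each level up to its final level. Summing a geometric series, and then using $|b|\ge k$,
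\begin{equation}\label{eq:charge}
\sum_{b\ni i}\alpha_b=O(L)\,w_i,\qquad\sum_b\alpha_b\le\frac1k\sum_i\sum_{b\ni i}\alpha_b=O(L/k).
\end{equation}
Since $B_b\succeq\Id$, the matrix $N$ is, given the past, a Gaussian of scale $O(\sigma L/k)\le s$. So it is small.

\emph{Condition (a).} Apply Lemma~\ref{lem:noise}(3) to every batch, with $\lambda=O(L)$ and $m=2\widehat m\ge|b|\ge k$. By \eqref{eq:charge}, for all unit $u$,
\begin{align*}
\sigma\sum_b\alpha_b\,u^\top N_bu
&\le O\Big(\frac{\sigma L^5\sqrt{d/\gamma}}k\Big)\sum_b\alpha_b\sum_{i\in b}\big(\gamma+p_u(y_i)\big)\\
&\le O\Big(\frac{\sigma L^6\sqrt{d/\gamma}}k\Big)\sum_iw_i\big(\gamma+p_u(y_i)\big)
\le\frac\gamma2+\frac12\sum_iw_i\,p_u(y_i).
\end{align*}
The last step uses $\sigma L^6\sqrt{d/\gamma}/k\le C_2/C_3$. The remaining term satisfies $\|\sigma\eta N_0/k\|\le\eta\xi\le\gamma/2$.

\emph{Condition (b).} Write $\widehat W=W^t+F$ with $F=N-\overline N^t$. Both $N$ and $\overline N^t$ are small. So $\widehat W\succeq\frac23I$, $\|F\|\le2\xi$, and $|y_i^\top Fy_i|\le\gamma$ whenever $\|y_i\|\le1$. Take an available $i\notin V^t$ with $\|y_i\|\le1$. Put $y=y_i$, $y'=(W^t)^{-1}y$ and $\Delta=\|y'-y\|$. Since $\|y'\|^2\le1+\gamma$,
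\begin{gather*}
y^\top y'=\tfrac12\big(\|y\|^2+\|y'\|^2-\Delta^2\big)\le1+\gamma/2-\Delta^2/2,\\
|y'^\top Fy'|\le|y^\top Fy|+|(y'-y)^\top F(y'+y)|\le\gamma+4.2\,\xi\Delta .
\end{gather*}
By \eqref{eq:res} and $\xi^2\le\gamma$,
\[
y^\top\widehat W^{-1}y\le1+1.5\gamma+(4.2\,\xi\Delta-\Delta^2/2)+6.1\,\xi^2\le1+1.5\gamma+15\xi^2\le1+20\gamma .
\]
So only the unavailable indices and those in $V^t$ can count towards (b). There are $O(L^2k)$ of them.\qed

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:low}
There is an absolute constant $c>0$ with the following property. Let $1/d\le\gamma\le c$, $0<\kappa,\beta\le c$, $n\ge3d$, $\eps\le1$ and $\delta\le\eps^2/d^2$. Suppose an $(\eps,\delta)$-DP algorithm meets the trimmed containment and volume guarantees with probability at least $1-\beta$ on every input of range $(1/(2\sqrt d),2)$. Then
\[
\kappa n\ge\frac{c\,d^{3/2}}{\eps\sqrt\gamma}.
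\]
The same holds for $\rho$-zCDP with $\rho\le1$, with $\sqrt\rho$ in place of $\eps$.
\end{theorem}

The hard input consists of $\Theta(\kappa n)$ random points at relative distance about $1/d$ from the boundary of a random ellipsoid. A private output that covers most of these points also covers most fresh points. With the volume guarantee, this determines the hidden matrix up to Frobenius error $O(\sqrt{d\gamma})$. A score attack shows that such accuracy needs $\Omega(d^2/(\eps\sqrt{d\gamma}))$ points. The proof is in Appendix~\ref{app:low}.

\section{Extensions to Enclosing Ellipsoids}\label{sec:ext}

Polarity reverses inclusions and inverts volume ratios of centered ellipsoids. So $E$ is a $(\kappa,\gamma,\xi)$-approximation exactly when its polar $E^\circ$ has three properties. It contains $(1-\kappa)n$ of the points. Its volume is at most $e^{d\gamma}$ times that of the smallest centered ellipsoid containing all of them. Finally,
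\[
E^\circ\subseteq\sqrt{(1+\xi)d}\;\operatorname{conv}\{\pm x_1,\dots,\pm x_n\}.
\]
Theorems~\ref{thm:eff}, \ref{thm:opt} and~\ref{thm:low} therefore apply to this problem. For ellipsoids with arbitrary centers, run our algorithms on the points $(x_i,1)\in\R^{d+1}$. By \cite[Lemma F.1]{mso}, slicing the resulting enclosing ellipsoid at last coordinate $1$ keeps both the covered points and the bound on the volume ratio. The lifted input needs a known range, but it need not be good.

\section{Conclusion}

For $\gamma$ between $1/d$ and a small constant, a private $(1+\gamma)$-approximate John ellipsoid costs $\widetilde\Theta(d^{3/2}/(\eps\sqrt\gamma))$ constraints. Up to logarithms, the rounding guarantee costs no more than the volume guarantee. Two questions remain. We do not know whether the rate $\gamma^{-1/2}$ for rounding can be reached in polynomial time, or under zCDP; there we prove $\gamma^{-1}$. For $\gamma<1/d$, our bounds leave a gap between $\Omega(d^2/\eps)$ and $\widetilde O(d/(\gamma\eps))$.

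\begin{thebibliography}{99}\small
\bibitem{aas} M. Afzali, H. Ashtiani, A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.
\bibitem{ab} J.-Y. Audibert, O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{JMLR}, 2007.
\bibitem{bha} R. Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.
\bibitem{bgsuz} G. Brown, M. Gaboardi, A. Smith, J. Ullman, L. Zakynthinou. Covariance-aware private mean estimation without private covariance estimation. arXiv:2106.13329, 2021.
\bibitem{bhs} G. Brown, S. Hopkins, A. Smith. Fast, sample-efficient, affine-invariant private mean and covariance estimation for subgaussian distributions. arXiv:2301.12250, 2023.
\bibitem{bs} M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem{cwz} T. T. Cai, Y. Wang, L. Zhang. Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152, 2023.
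\bibitem{cz} D. Chu, R. Zhang. Row-private symmetric cone programming: scale-efficient algorithm and lower bound. arXiv:2611.40177, 2026.
\bibitem{ccly} M. B. Cohen, B. Cousins, Y. T. Lee, X. Yang. A near-optimal algorithm for approximating the John ellipsoid. \emph{COLT}, 2019.
\bibitem{dhk} J. Duchi, S. Haque, R. Kuditipudi. A fast algorithm for adaptive private mean estimation. arXiv:2301.07078, 2023.
\bibitem{fz} V. Feldman, T. Zrnic. Individual privacy accounting via a R\'enyi filter. \emph{NeurIPS}, 2021.
\bibitem{gu} J. Gu et al. Fast John ellipsoid computation with differential privacy optimization. arXiv preprint, 2024.
\bibitem{john} F. John. Extremum problems with inequalities as subsidiary conditions. \emph{Courant Anniversary Volume}, 1948.
\bibitem{klsu} G. Kamath, J. Li, V. Singhal, J. Ullman. Privately learning high-dimensional distributions. arXiv:1805.00216, 2018.
\bibitem{kms} G. Kamath, A. Mouzakis, V. Singhal. New lower bounds for private estimation and a generalized fingerprinting lemma. arXiv:2205.08532, 2022.
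\bibitem{kar} H. Karcher. Riemannian center of mass and mollifier smoothing. \emph{Comm. Pure Appl. Math.}, 1977.
\bibitem{kmv} P. K. Kothari, P. Manurangsi, A. Velingker. Private robust estimation by stabilizing convex relaxations. arXiv:2112.03548, 2021.
\bibitem{ms} B. Mahpud, O. Sheffet. A differentially private linear-time fPTAS for the minimum enclosing ball problem. \emph{NeurIPS}, 2022.
\bibitem{mso} B. Mahpud, O. Sheffet, D. Omer. Differentially private approximation of the John ellipsoid. arXiv:2609.32606, 2026.
\bibitem{nar} S. Narayanan. Better and simpler lower bounds for differentially private statistical estimation. arXiv:2310.06289, 2023.
\bibitem{oli} R. I. Oliveira. The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties. arXiv:1312.2903, 2013.
\bibitem{ph} V. S. Portella, N. Harvey. Lower bounds for private estimation of Gaussian covariance matrices under all reasonable parameter regimes. arXiv:2404.17714, 2024.
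\bibitem{stu} K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. \emph{Contemp. Math.} 338, 2003.
\bibitem{todd} M. J. Todd. \emph{Minimum-Volume Ellipsoids: Theory and Algorithms}. SIAM, 2016.
\bibitem{zhi} N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.
\end{thebibliography}

\appendix

\section{Proofs for the Shaped Noise}\label{app:noise}

We prove Lemma~\ref{lem:noise}. The operator $B$ will be the barycenter of an optimal distribution over candidate operators. The data influence this distribution only through a random sketch that carries $\widetilde O(d/\gamma)$ nats, and this is what makes $B$ stable.

Throughout, $y$ ranges over the unit ball, and $\sP f$ is the integral of $f$ under $\sP$. Let $\mathcal U$ be a $\gamma/(2d)$-net of the unit sphere with $\log|\mathcal U|\le d\Lambda$. We add a blank symbol $\varnothing$ and set $p_\varnothing=0$.

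\subsection{Sketching a Direction}

\begin{lemma}\label{lem:sketch}
There are probability measures $\sP_*$ and $\sP_u$ for $u\in\mathcal U\cup\{\varnothing\}$ on a common space, functions $h_y$ on that space, and numbers $\mathsf h=\Theta(\Lambda d)$ and $\mathsf c=\Theta(\Lambda)$, such that $|h_y|\le\mathsf h$, $\KL(\sP_u\|\sP_*)\le\mathsf c$ and $\sP_\varnothing|h_y|=0$. Moreover, for $u\in\mathcal U$,
\[
\sP_uh_y=u^\top z(y)u,\qquad\sP_u|h_y|\le O(\Lambda)\,p_u(y)+\gamma .
\]
\end{lemma}
\begin{proof}
Let $J_0=\max\{1,\lceil\log_4d\rceil\}$ and $S=\sum_{j=0}^{J_0-1}4^j\in[d/4,2d]$. To sample from $\sP_u$, choose $j\in\{0,\dots,J_0-1\}$ with probability $4^j/S$. Output $(0,u)$ if $j=0$. Otherwise output $(j,\sqrt d\,u+2^jg)$ with $g\sim\mathcal N(0,I)$. Let $\sP_\varnothing$ be the point mass at $\varnothing$, and set $h_y(\varnothing)=0$.

The measure $\sP_*$ gives mass $1/2$ to $\varnothing$. Otherwise it chooses $j$ in the same way, and pairs it with a uniform point of $\mathcal U$ if $j=0$ and with $2^jg$ if $j\ge1$. Then
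\[
\KL(\sP_u\|\sP_*)\le\log2+\big(\log|\mathcal U|+J_0d/2\big)/S=O(\Lambda).
\]

Put $t=\sqrt d\langle y,u\rangle$, so that $|t|\le2^{J_0}$ and $u^\top z(y)u=t^2-1$. For $1\le j\le J_0$ let $t_j=t+2^j\langle y,g\rangle$. Split the polynomial $x^2-1-4^j\|y\|^2$ as $f_j(x)+\bar f_j(x)$, where $f_j$ is its restriction to $|x|\le a2^j$. We choose $a=O(\sqrt\Lambda)$, with $a\ge2$, so that whenever $|t|\le2^j$,
\begin{equation}\label{eq:tail}
\E|\bar f_j(t_j)|\le4^j\,\E\big[((|g_1|+1)^2+2)\,\mathbf 1\{|g_1|>a-1\}\big]\le\gamma_0:=\gamma/(2J_0).
\end{equation}
Let $F_j=\E f_j(t_j)=t^2-1-\E\bar f_j(t_j)$. With an independent $g'\sim\mathcal N(0,I)$, define
\[
\psi_0=F_1+(t^2-1-F_{J_0}),\qquad
\psi_j=\E_{g'}f_{j+1}\big(t_j+\sqrt3\,2^j\langle y,g'\rangle\big)-f_j(t_j)\quad(1\le j<J_0).
\]
Each $\psi_j$ is a function of $y$ and of an output with first entry $j$. On such outputs set $h_y=S4^{-j}\psi_j$. Since $\E\psi_j=F_{j+1}-F_j$ for $j\ge1$, the sum $\sP_uh_y=\sum_j\E\psi_j$ telescopes to $t^2-1$. Since $|f_j|\le a^24^j$, we have $|\psi_j|\le5a^24^j$, and so $|h_y|\le5a^2S$.

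It remains to bound $\sP_u|h_y|=\sum_j\E|\psi_j|$. Let $j\ge1$. Replacing $f$ by $\bar f$ in the definition of $\psi_j$ only changes its sign, because the untruncated polynomials cancel. So $\E|\psi_j|\le2\gamma_0$ if $|t|\le2^j$, by \eqref{eq:tail}. Indices $j\ge1$ with $2^j<|t|$ exist only if $|t|>2$, and together they contribute at most $\frac{20}3a^2t^2\le9a^2|t^2-1|$.

For $j=0$ we have $|t^2-1-F_{J_0}|\le\gamma_0$. If $|t|\le2$, then $|F_1|\le|t^2-1|+\gamma_0$. Otherwise $|F_1|\le4a^2\le2a^2|t^2-1|$. In total, $\sP_u|h_y|\le11a^2p_u(y)+\gamma$.
\end{proof}

For a probability distribution $\nu$ on $\mathcal U\cup\{\varnothing\}$, let $\sP_\nu$ and $p_\nu$ be the $\nu$-averages of $\sP_u$ and $p_u$. Then $\KL(\sP_\nu\|\sP_*)\le\mathsf c$, and
\begin{equation}\label{eq:sand}
p_\nu(y)\le\sP_\nu|h_y|\le O(\Lambda)\,p_\nu(y)+\gamma .
\end{equation}
Let $\ell=\lceil\mathsf h/\gamma\rceil$. On lists of $\ell$ sketches define
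\[
\phi_y(o_1,\dots,o_\ell)=1-\prod_{j=1}^\ell\big(1-|h_y(o_j)|/\mathsf h\big)\in[0,1].
\]
Under the product measure $\sP_\nu^\ell$ we have $\sP_\nu^\ell\phi_y=1-(1-\sP_\nu|h_y|/\mathsf h)^\ell$. In particular,
\begin{equation}\label{eq:flag}
p_\nu(y)\ge\gamma\quad\Longrightarrow\quad\sP_\nu^\ell\phi_y\ge1/2 .
\end{equation}

\subsection{The Concave Program}

A \emph{candidate} is a pair $(\nu,A)$, where $\nu$ is as above, $A\succeq\Id$ is an operator on $\mathcal S$, and
\[
\|z(y)\|_A^2\le d^2\big(2+p_\nu(y)/\gamma\big)\qquad\text{for all }\|y\|\le1 .
\]
The set $\mathcal K$ of candidates does not depend on the data. It is closed and convex, and it contains $(\delta_\varnothing,\Id)$.

Every candidate satisfies $A\preceq e^\Lambda\Id$. Indeed, a matrix with spectral decomposition $Z=\sum_j\lambda_je_je_j^\top$ equals $\sum_j\lambda_j(z(e_j)-z(0))/d$. Since $\|z(y)\|_A^2\le3d^3/\gamma$ and $\sum_j|\lambda_j|\le\sqrt d\|Z\|_F$, we get $\|Z\|_A^2\le(12d^2/\gamma)\|Z\|_F^2$. So $\mathcal K$ is compact.

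For a probability measure $\omega$ on $\mathcal K$, let $B_\omega$ be the barycenter of $A$, and put
\[
\Var(\omega)=\E_\omega\dist(A,B_\omega)^2,\qquad q_\omega=\E_\omega\sP_\nu^\ell .
\]
By \eqref{eq:bary}, $\Id\preceq B_\omega\preceq e^\Lambda\Id$. With $\Gamma=48D\Lambda^3$, define
\[
\mathcal F_Y(\omega)=\Var(\omega)+4\Lambda\,\E_\omega\log\det A-\frac\Gamma m\sum_{y\in Y}q_\omega\phi_y-\frac D{\ell\mathsf c}\KL(q_\omega\|\sP_*^\ell).
\]
The variance is an infimum of continuous linear functionals of $\omega$. The measure $q_\omega$ is a finite mixture whose coefficients are continuous linear functionals of $\omega$. So $\mathcal F_Y$ is concave and weakly upper semicontinuous, and it has a maximizer $\omega$. We set $B_m(Y)=B_\omega$.

\subsection{Stability and Hiding}

\begin{proof}[Proof of Lemma~\ref{lem:noise}(1)]
Let $Y'=Y\cup\{y\}$. Let $\omega,\omega'$ be maximizers for $Y,Y'$, and let $\bar\omega$ be their average. Put $\Delta=\dist(B_\omega,B_{\omega'})$, and let $v$ be the total variation distance between $q_\omega$ and $q_{\omega'}$.

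Apply Fact~\ref{fact:bary} to $\omega$ and to $\omega'$, with $B'=B_{\bar\omega}$. With the triangle inequality, this gives
\[
\Var(\bar\omega)\ge\tfrac12\big(\Var(\omega)+\Var(\omega')\big)+\Delta^2/4 .
\]
The average of the divergences of $q_\omega$ and $q_{\omega'}$ from $\sP_*^\ell$ exceeds that of $q_{\bar\omega}$ by
\[
\tfrac12\KL(q_\omega\|q_{\bar\omega})+\tfrac12\KL(q_{\omega'}\|q_{\bar\omega})\ge v^2/2,
\]
by Pinsker's inequality. The other two terms of $\mathcal F_Y$ are linear. So $\mathcal F_Y(\omega)\ge\mathcal F_Y(\bar\omega)$ implies
\[
\mathcal F_Y(\omega)-\mathcal F_Y(\omega')\ge\frac{\Delta^2}2+\frac D{\ell\mathsf c}v^2 .
\]
The same lower bound holds for $\mathcal F_{Y'}(\omega')-\mathcal F_{Y'}(\omega)$. Adding the two,
\[
\Delta^2+\frac{2D}{\ell\mathsf c}v^2\le\frac\Gamma m\big(q_\omega\phi_y-q_{\omega'}\phi_y\big)\le\frac\Gamma mv .
\]
Maximizing over $v$ gives $\Delta^2\le\Gamma^2\ell\mathsf c/(8Dm^2)=O\big(\Lambda^8d^3/(\gamma m^2)\big)$. The same argument with $Y'=Y$ shows that $B_m(Y)$ does not depend on the choice of maximizer.
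\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}(2)]
The point mass at $(\delta_\varnothing,\Id)$ has value at least $-D$. The first two terms of $\mathcal F_Y$ total at most $5D\Lambda^2$. So the maximizer satisfies
\[
\sum_{y\in Y}q_\omega\phi_y\le6D\Lambda^2m/\Gamma=m/(8\Lambda).
\]
Thus all but at most $m/8$ points have $q_\omega\phi_y\le1/\Lambda$. Fix such a point. By \eqref{eq:flag}, the event $p_\nu(y)\ge\gamma$ has $\omega$-probability at most $2/\Lambda$. On this event $\|z(y)\|_A^2\le e^\Lambda d^2$, and off it $\|z(y)\|_A^2\le3d^2$. By \eqref{eq:bary}, $\|z(y)\|_B^2\le3d^2e^{(2/\Lambda)\Lambda}\le25d^2$.
\end{proof}

\subsection{The Shape of the Noise}

Assume $|Y|\le m$. Let $B=B_m(Y)$ and $\bar p_u=\frac1m\sum_{y\in Y}p_u(y)$, and define $\bar p_\nu$ in the same way.

\begin{lemma}[First-order optimality]\label{lem:first}
There is $\Xi=O(\Lambda^3)$ such that every candidate $(\nu',A')$ satisfies
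\[
\tr(B^{-1}A')\le\Xi\,d^2\big(1+\bar p_{\nu'}/\gamma\big).
\]
\end{lemma}
\begin{proof}
Let $\omega_\theta$ be the image of the maximizer $\omega$ under the map
\[
(\nu,A)\mapsto(\nu_\theta,A_\theta)=(1-\theta)(\nu,A)+\theta(\nu',A').
\]
We bound the change in each part of $\mathcal F_Y$ as $\theta\downarrow0$.

\emph{The first two terms.} For $\Id\preceq B'\preceq e^\Lambda\Id$, let $f_{B'}(A)=\dist(A,B')^2+4\Lambda\log\det A$. With $\widetilde A=B'^{-1/2}AB'^{-1/2}$, the gradient of the squared distance is $2B'^{-1/2}\widetilde A^{-1}(\log\widetilde A)B'^{-1/2}$. Since $\|\log\widetilde A\|\le\Lambda$, we get $2\Lambda A^{-1}\preceq\nabla f_{B'}(A)\preceq6\Lambda A^{-1}$. Also $\frac d{d\theta}A_\theta=(A'-A_\theta)/(1-\theta)$. Therefore
\[
\frac d{d\theta}f_{B'}(A_\theta)\ge\frac{2\Lambda\tr(A_\theta^{-1}A')-6\Lambda D}{1-\theta},
\]
and the right side does not depend on $B'$. The first two terms of $\mathcal F_Y(\omega_\theta)$ equal $\min_{B'}\E_\omega f_{B'}(A_\theta)$. So they increase by at least $\theta\big(2\Lambda\,\E_\omega\tr(A^{-1}A')-6\Lambda D\big)-o(\theta)$.

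\emph{The data term.} A sample from $q_{\omega_\theta}$ is obtained from a sample of $q_\omega$ as follows. Replace each entry, independently with probability $\theta$, by a fresh draw from $\sP_{\nu'}$. By \eqref{eq:sand}, $q_\omega\phi_y$ therefore increases by at most
\[
\theta\ell\,\sP_{\nu'}|h_y|/\mathsf h\le\theta\cdot O(\Lambda)\big(1+p_{\nu'}(y)/\gamma\big).
\]

\emph{The divergence.} The same replacement with fresh draws from $\sP_*$ preserves $\sP_*^\ell$. By the chain rule and the data-processing inequality, the divergence increases by at most $\theta\ell\,\KL(\sP_{\nu'}\|\sP_*)\le\theta\ell\mathsf c$.

Since $\mathcal F_Y(\omega_\theta)\le\mathcal F_Y(\omega)$ and $|Y|\le m$, we conclude that
\[
2\Lambda\,\E_\omega\tr(A^{-1}A')\le6\Lambda D+O(\Lambda\Gamma)\big(1+\bar p_{\nu'}/\gamma\big)+D .
\]
Finally, $B^{-1}\preceq\E_\omega A^{-1}$ by \eqref{eq:bary}.
\end{proof}

\begin{lemma}[Domination by a weighted point set]\label{lem:dom}
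There are finitely many points $y$ in the unit ball, with weights $\pi_y\ge0$, such that
\[
B^{-1}\preceq\sum_y\pi_y\,z(y)\otimes z(y),\qquad\sum_y\pi_y\le\Xi,\qquad\sum_y\pi_y\,p_u(y)\le\Xi(\gamma+\bar p_u)\quad\forall u\in\mathcal U .
\]
\end{lemma}
\begin{proof}
Consider the tuples $(\Sigma,a,(a_u)_{u\in\mathcal U})$ for which some finitely supported $\pi\ge0$ satisfies $\Sigma\preceq\sum\pi_yz(y)\otimes z(y)$, $\sum\pi_y\le a$ and $\sum\pi_yp_u(y)\le a_u$. They form a convex cone. The cone is closed, because the unit ball is compact and $a$ bounds the mass of $\pi$.

Suppose that $(B^{-1},\Xi,(\Xi(\gamma+\bar p_u))_u)$ lies outside this cone. Separation gives an operator $A\succeq0$ and numbers $c,c_u\ge0$ with
\[
\langle z(y),Az(y)\rangle\le c+\sum_uc_up_u(y)\quad\forall y,\qquad
\tr(B^{-1}A)>\Xi\Big(c+\sum_uc_u(\gamma+\bar p_u)\Big).
\]
The numbers $c,c_u$ are not all zero, since $A\ne0$ and the matrices $z(y)$ span $\mathcal S$. Rescale so that $c+\gamma\sum_uc_u=d^2$, and put $\nu'(u)=\gamma c_u/d^2$ and $\nu'(\varnothing)=c/d^2$. Then $(\nu',A+\Id)$ is a candidate, and $\tr(B^{-1}A)>\Xi d^2(1+\bar p_{\nu'}/\gamma)$. This contradicts Lemma~\ref{lem:first}.
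\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}(3)]
Take $\pi$ from Lemma~\ref{lem:dom} and independent standard Gaussians $g_y$. Put
\[
N^+=\sum_y\sqrt{\pi_y}\,g_y\,z(y),\qquad X=\sum_y\sqrt{\pi_y}\,g_y\,h_y,\qquad V=\sum_y\pi_yh_y^2 .
\]
By Lemmas~\ref{lem:sketch} and~\ref{lem:dom}, for $u\in\mathcal U$,
\[
\sP_uX=u^\top N^+u,\qquad\sP_uV\le\mathsf h\sum_y\pi_y\sP_u|h_y|=O(\Lambda^5d)(\gamma+\bar p_u).
\]
Let $\theta=(d\gamma)^{-1/2}$ and $\Phi(Z)=\max_{u\in\mathcal U}\big(\theta\,u^\top Zu-\frac{\theta^2}2\sP_uV\big)$. The Donsker--Varadhan inequality $\sP f\le\KL(\sP\|\sP_*)+\log\sP_*e^f$ gives
\[
e^{\Phi(N^+)}\le e^{\mathsf c}\,\sP_*\exp(\theta X-\theta^2V/2).
\]
Averaging over the $g_y$ gives $\E e^{\Phi(N^+)}\le e^{\mathsf c}$.

The covariance of $N^+$ dominates $B^{-1}$. So $N^+$ is distributed as $N$ plus an independent centered Gaussian. Since $e^\Phi$ is convex, Jensen's inequality gives $\E e^{\Phi(N)}\le e^{\mathsf c}$. By Markov's inequality, with probability at least $1-e^{-\lambda}$, every $u\in\mathcal U$ satisfies
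\[
u^\top Nu\le\frac{\mathsf c+\lambda}\theta+\frac\theta2\sP_uV=O(\Lambda^5+\lambda)\sqrt{d/\gamma}\,(\gamma+\bar p_u).
\]

Replacing a unit vector by its nearest net point changes $\bar p_u$ by at most $\gamma$, and changes $u^\top Nu$ by at most $\gamma\|N\|/d$. As $B\succeq\Id$, \eqref{eq:gauss} gives $\|N\|=O(\sqrt d+\sqrt\lambda)$ with probability $1-2e^{-\lambda}$. So the bound extends to all unit vectors.
\end{proof}

\section{Proofs for the Lower Bound}\label{app:low}

Let $y$ have density proportional to $(1-\|y\|^2)_+^4$ on $\R^d$. Its direction $u$ is uniform, and is independent of $\|y\|^2\sim\mathrm{Beta}(d/2,5)$. We use the following moments, where $Z\in\mathcal S$ is traceless:
\begin{equation}\label{eq:mom}
\begin{gathered}
\E\|y\|^2=\frac d{d+10},\qquad\Var\|y\|^2=O(d^{-2}),\\
\E\frac{\|y\|^4}{(1-\|y\|^2)^2}=\frac{d(d+2)}{48},\qquad\E(u^\top Zu)^2=\frac{2\|Z\|_F^2}{d(d+2)} .
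\end{gathered}
\end{equation}
For traceless $H\in\mathcal S$, let $\mathcal D_H$ be the law of $e^{-H/2}y$. Its density is $(1-x^\top e^Hx)_+^4$ times a constant that does not depend on $H$.

\subsection{A Good Ellipsoid Identifies the Distribution}

For $M\succ0$, let $\widehat H(M)$ minimize $\tr(e^{-H'}M)$ over traceless $H'\in\mathcal S$ with $\|H'\|\le1$.

\begin{lemma}\label{lem:ident}
There are absolute constants $\alpha,C_4>0$ with the following property. Let $\gamma\ge1/d$, $\tr H=0$ and $\|H\|\le1$. If $\log\det M\ge-2d\gamma$ and $\Pr_{x\sim\mathcal D_H}[x^\top Mx>1]\le\alpha$, then $\|\widehat H(M)-H\|_F^2\le C_4d\gamma$.
\end{lemma}
\begin{proof}
Let $A=e^{-H/2}Me^{-H/2}$ and $\mathcal L=\tr A-d-\log\det A\ge0$. From $(\sqrt\lambda-1)^2\le\lambda-1-\log\lambda$ we get $\|A^{1/2}-I\|_F^2\le\mathcal L$. Hence $\|A-I\|_F\le\mathcal L+2\sqrt{\mathcal L}\le1+2\mathcal L$.

By \eqref{eq:mom}, $y^\top Ay$ has mean $\tr A/(d+10)$ and standard deviation $O((1+\mathcal L)/d)$. By Cantelli's inequality, its mean exceeds $1$ by at most $\sqrt{\alpha/(1-\alpha)}$ standard deviations. For small $\alpha$ this gives $\tr A\le d+10+(1+\mathcal L)/2$. Since $\det A=\det M$, we get $\mathcal L\le4d\gamma+21\le25d\gamma$.

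Let $X=(e^{-H}+e^{-\widehat H})/2$. By the choice of $\widehat H$,
\[
\log\det X\le\tr(XM)-d-\log\det M\le\mathcal L .
\]
Both $e^{-H}$ and $e^{-\widehat H}$ have determinant $1$ and spectrum in $[1/e,e]$. On matrices with such spectrum, $\log\det$ is $e^{-2}$-strongly concave and the matrix logarithm is $e$-Lipschitz, both in the Frobenius norm. So $\log\det X\ge\|\widehat H-H\|_F^2/(8e^4)$.
\end{proof}

\subsection{The Score Attack}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Choose a small constant $c_1$ depending on $\alpha$, and then choose $c$ much smaller. Note that $d\ge1/c$ is large and $\delta\le c^2$.

\emph{The instance.} Let $m=\lceil\kappa n/c_1\rceil$, so that $m+d\le n$. Let $\varrho^2=100C_4d\gamma$. Draw $H$ from the centered isotropic Gaussian on the $(D-1)$-dimensional space of traceless symmetric matrices, with $\E\|H\|_F^2=\varrho^2$. The input consists of independent points $x_1,\dots,x_m\sim\mathcal D_H$, the $d$ standard basis vectors scaled by $1/2$, and zeros. Write the output as $E(M^{-1})$, taking $M=I$ if the algorithm returns no ellipsoid. Let $Z$ be the projection of $\widehat H(M)$ onto the Frobenius ball of radius $2\varrho$.

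\emph{Accuracy forces correlation.} The matrix $H$ has scale $O(\sqrt{\gamma/d})$. So $\E e^{2\|H\|}=O(1)$, and with probability at least $0.98$ we have $\|H\|\le1$ and $0.9\varrho\le\|H\|_F\le2\varrho$. Fix such an $H$. The input then has range $(1/(2\sqrt d),2)$. All its points satisfy $x^\top e^Hx\le1$, so $\det M^*\ge\det e^H=1$. On success, therefore, $\log\det M\ge-2d\gamma$, and at most $c_1m$ points have $x_i^\top Mx_i>1$.

For a uniform $i\le m$, it follows that $\Pr[x_i^\top Mx_i>1]\le c_1+\beta$. Compare this with the run in which $x_i$ is resampled. By privacy, an independent $x\sim\mathcal D_H$ satisfies
\begin{equation}\label{eq:fresh}
\Pr[x^\top Mx>1]\le e(c_1+\beta)+\delta\le\alpha/100 .
\end{equation}
By Markov's inequality and Lemma~\ref{lem:ident}, with overall probability at least $0.95$ we have both $\|Z-H\|_F\le\varrho/10$ and $\|H\|_F\ge0.9\varrho$. On this event $\langle Z,H\rangle\ge0.72\varrho^2$. Applying Cauchy--Schwarz on the complement,
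\[
\E\langle Z,H\rangle\ge\big(0.95\cdot0.72-2\sqrt{0.05}\big)\varrho^2\ge\varrho^2/5 .
\]

Let $S_i$ be the gradient, over traceless $H$, of the log-density of $\mathcal D_H$ at $x_i$. The density is continuously differentiable in $H$, and $Z$ is bounded. Gaussian integration by parts therefore gives
\begin{equation}\label{eq:stein}
\sum_{i\le m}\E\langle Z,S_i\rangle=\frac{D-1}{\varrho^2}\,\E\langle Z,H\rangle\ge\frac{D-1}5 .
\end{equation}

\emph{Privacy limits correlation.} Write $x_i=e^{-H/2}y$. For a fixed traceless $Z_0$, differentiating the matrix exponential gives
\[
\langle Z_0,S_i\rangle=-\frac{4\,y^\top\widetilde Zy}{1-\|y\|^2},\qquad\widetilde Z=\int_{-1/2}^{1/2}e^{\theta H}Z_0e^{-\theta H}\,d\theta .
\]
The matrix $\widetilde Z$ is symmetric and traceless, and $\|\widetilde Z\|_F\le e^{\|H\|}\|Z_0\|_F$. By \eqref{eq:mom}, given $H$, the variable $\langle Z_0,S_i\rangle$ has mean zero and variance at most $e^{2\|H\|}\|Z_0\|_F^2$.

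Let $X=\langle Z,S_i\rangle$ and $X'=\langle Z',S_i\rangle$, where $Z'$ comes from the run with $x_i$ resampled. Then $\E X'=0$ and $\E X'^2=O(\varrho^2)$. Also $\E X^2\le4\varrho^2\,\E\|S_i\|_F^2=O(\varrho^2d^2)$. The laws of $X$ and $X'$ satisfy the $(\eps,\delta)$ inequality in both directions. Integrate it over the upper and lower tails, using $\int_0^\infty\min\{\delta,\Pr[|X|>t]\}\,dt\le2\sqrt{\delta\,\E X^2}$ and the same bound for $X'$. This yields
\begin{equation}\label{eq:each}
\E X\le2\eps\,\E|X'|+2\sqrt\delta\big(\sqrt{\E X^2}+\sqrt{\E X'^2}\big)=O(\eps\varrho).
\end{equation}
With \eqref{eq:stein}, we get $m=\Omega(d^2/(\eps\varrho))=\Omega(d^{3/2}/(\eps\sqrt\gamma))$. Since $d$ is large, $m\ge2$, and so $\kappa n\ge c_1m/2$.

\emph{The zCDP case.} Privacy was used only in \eqref{eq:fresh} and \eqref{eq:each}. Under $\rho$-zCDP the R\'enyi divergence of order two is at most $2\rho$. By Cauchy--Schwarz, the probability in \eqref{eq:fresh} is then at most $e^\rho\sqrt{c_1+\beta}\le\alpha/100$, and $\E X\le\sqrt{(e^{2\rho}-1)\E X'^2}=O(\sqrt\rho\,\varrho)$. The rest of the proof is unchanged.
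\end{proof}

\end{document}
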